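# On the Limits of Asynchronous Client Collaboration in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous personalized federated learning must discover who should collaborate from information that clients left at different times. We show that this can erase the benefit of collaboration, for every algorithm. Consider smooth nonconvex losses with bounded-variance stochastic gradients. Let $K=L\Delta/\epsilon^2$ be the number of descent steps and $B=\max\{1,\sigma^2/\epsilon^2\}$ the batch size, so that training alone takes about $KB$ gradients. Suppose that $m$ clients have identical losses, that the server does not know which, and that clients visit once, one at a time. For large $K$ and $m\le\mathrm{poly}(K)$, we construct a federation of quasi-polynomial size and an arrival order in which each of the $m$ clients still needs $KB/\mathrm{polylog}(K)$ gradients. Neither obstacle has this effect alone. In particular, if the $m$ clients are online together from the start, $\tilde O(K+KB/m+B)$ gradients each suffice, with no separation assumption. We also determine the cost of joining after $w$ sufficiently long waves of training, one of which contained the newcomer's twins. For $w\ge32$, $B\ge\sqrt K$ and large $K$, it is $\tilde\Theta(B\min\{w,K\})$ gradients.**

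***Index Terms*—Personalized Federated Learning, Asynchronous Federated Learning, Collaboration, Lower Bounds**

## I. Introduction

Collaboration-based personalized federated learning (Co-PFL) estimates a graph of similar clients and lets each client learn from its neighbors [1]–[3]. Its appeal is a speedup. A client alone needs $\Theta(KB)$ stochastic gradients to reach an $\epsilon$-stationary point [4], [5], and $m$ clients with the same loss should be able to divide this work.

Liu et al. [1] observed that asynchrony interferes with this plan in a particular way. The server compares models from different stages of training, so staleness corrupts the graph as well as the updates. Their method, PACE, controls the two effects jointly and is analyzed without a bound on staleness. That analysis concerns an averaged convergence rate. It leaves open whether the speedup survives.

There is reason to expect that it does. If the graph is known, identical clients can pass one SGD run from hand to hand without ever meeting. If it is unknown, the server could store every gradient it has received and let each newcomer look up its predecessors.

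We prove that no such lookup works in the worst case. The table gives the number of gradient slots per client for a large $K$ and $m\le\mathrm{poly}(K)$.

| | Graph known | Graph unknown |
|---|---|---|
| Online together | $\tilde O(K+KB/m)$ | $\tilde O(K+KB/m+B)$ (Theorem 2) |
| One at a time | $\tilde O(1+KB/m)$, serving the later half | $\tilde\Omega(KB)$ (Theorem 1) |

For fixed $L,\Delta,\sigma>0$ and $m\approx K$, three entries are $\tilde O(\epsilon^{-2})$ and the fourth is $\tilde\Omega(\epsilon^{-4})$. This paper makes three contributions.

- **An impossibility theorem.** With an unknown graph and a worst-case order of single visits, $m\le\mathrm{poly}(K)$ identical clients gain only a polylogarithmic factor over training alone. The federation has quasi-polynomial size. For each fixed $\gamma>0$, polynomial size already limits the gain to $m^\gamma\,\mathrm{polylog}(K)$.
- **An algorithm for clients that meet.** If a client's peers respond steadily from the start of training, the speedup is linear, up to logarithms, until $m\approx\min\{K,B\}$. All other clients may have arbitrary schedules. The client itself needs only $\tilde O(B+\sqrt K)$ gradients, computed at any later time.
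- **A tight law for late clients.** For $B\ge\sqrt K$, large $K$ and at least 32 sufficiently long waves, each wave costs a newcomer one more mini-batch, up to logarithms, until it might as well train alone.

## II. Related Work

**Personalized Federated Learning.** Even et al. [6] give sample complexity bounds when client similarities are known. For unknown clusters, the guarantees in [7]–[9] assume that different clusters are separated. Philippenko et al. [10] analyze weights defined by exact gradient differences. Kiselman and Levy [11] learn weights for one target client, and Labbi et al. [12] adapt to unknown heterogeneity in linear stochastic approximation. In these works, collaborators can be queried repeatedly throughout training.

The closest ancestor of our algorithm is due to Sattler et al. [13], who split a group at stationary points of its average loss and route new clients through the resulting tree. We add tests at several scales and randomized boundaries. Exponential radii, and charging cuts to a drop in size, come from metric decompositions [14], [15]. We also use random hyperplanes [16] and the median of means [17].

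**Asynchronous Federated Learning.** Optimal time complexities are known for training a single model [18], and [19] studies how similarity assumptions affect them. CASA [20] and PACE [1] infer client similarity asynchronously. We know of no earlier result showing that an unknown graph and disjoint sessions together remove a speedup that survives either one.

**Oracle Lower Bounds.** We use the hidden chain of Carmon et al. [21] and the Bernoulli noise of Arjevani et al. [5]. Their function has gradients of order $\epsilon\sqrt K$, which would let a client recognize a predecessor's work cheaply. We therefore build a different chain with gradients of size $\tilde O(\epsilon)$. Discrete search problems are also encoded as smooth functions in [22]. Our indistinguishability argument uses the second-moment method for mixtures [23].

## III. Preliminary and Problem

### A. Personalized Objectives

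There are $n$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. Client $i$ *succeeds* if it outputs $x$ with $\|\nabla F_i(x)\|\le\epsilon$.

**Assumption 1.** *(Smoothness)* Each $\nabla F_i$ is $L$-Lipschitz, and $F_i(0)-\inf F_i\le\Delta$.

**Assumption 2.** *(Stochastic gradients)* A query by client $i$ at $x$ uses fresh randomness. It returns a vector $g$ with $\mathbb Eg=\nabla F_i(x)$ and $\mathbb E\|g-\nabla F_i(x)\|^2\le\sigma^2$.

Throughout, $K=L\Delta/\epsilon^2\ge2$ and $B=\max\{1,\sigma^2/\epsilon^2\}$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants.

Clients with the same loss and oracle are *twins*. More generally, $j$ is a *peer* of $i$ if, for all $x$,

$$\|\nabla F_j(x)-\nabla F_i(x)\|\le\kappa\,(\epsilon+\|\nabla F_i(x)\|),\qquad \kappa=c/\ln^2(2nK).\tag{1}$$

This relation is the collaboration graph. It need not be transitive, and non-peers need not be far apart.

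### B. Asynchronous Model

Each client has a sequence of disjoint time intervals, called *slots*, fixed in advance. In each slot it can make one query, chosen at the start and answered at the end. A client is *$h$-steady* on $[0,T]$ if, for every integer $q$, each subinterval of length $(q+1)h$ contains $q$ of its slots.

The server knows $n,L,\Delta,\sigma,\epsilon$, but not the graph. It chooses all queries and remembers all answers. It may randomize, and its computation and communication are free.

In a *sequential* schedule, clients arrive one at a time. Each has $N$ slots and must produce its output before the next client arrives. Everything the server knows about other clients is then stale and cannot be refreshed.

### C. Known Graph

Gradient descent with estimates accurate to $\epsilon/5$ finds an $\epsilon$-stationary point after $O(K)$ estimates. Each takes $\tilde O(B)$ samples, which known twins can supply in parallel or in turn. This gives the left column of the table.

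## IV. Method

### A. Overview

Consider a path that can be discovered only one step at a time. Each client's loss agrees with this path except at one position, the client's *key*, where it turns into a side branch. Clients arrive in increasing order of their keys, so nobody sees the path beyond their own key.

Later the whole path is known, and a twin of an earlier client arrives. Its key could be anywhere, and testing one position costs a mini-batch. Finding its predecessor's work therefore costs about as much as training alone.

To defeat all $m$ twins, we nest this device and hide each twin in a crowd. Sec. IV-B reduces gradient queries to a discrete game, Sec. IV-C builds the federation, and Sec. IV-D gives the algorithm for clients that meet.

### B. Password Trees

A *password tree* is a finite binary tree in which each internal node $v$ has a password $s_v\in\{\pm1\}^b$. A leaf is either *blank*, written $\varnothing$, or *points to* an ancestor in whose left subtree it lies.

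A *walk* starts at the root. At each internal node, the walker guesses the password once and learns whether the guess is correct. It may always move left, and it may move right after a correct guess. At a non-blank leaf, it learns the node pointed to and that node's password.

Fix a power of two $r$ with $2\le r\le2^b$. We use three building blocks.

- **Spine$(Q)$.** The root, called the *top*, is numbered $r$ and has right subtree $Q$. Its left subtree is the complete binary search tree on nodes $1,\dots,r-1$. The leaves of that tree are the *gaps* $1,\dots,r$, from left to right, and gap $t$ points to node $t$. Reaching gap $t\ge2$ requires the password of node $t-1$.
- **Room.** This is Spine$(\varnothing)$.
- **Lock$(P,Q)$ with key $z\in[r]$.** The root, called the *door*, has as its password a fixed public injective encoding of $z$. Its right subtree is $P$. Its left subtree is Spine$(Q)$, except that gap $z$ points to the door.

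A *maze* is a tree built from rooms and blank leaves using locks. Its *shape* omits the keys and passwords. A walk is *futile* if it ends at a non-blank leaf and there is no lock at which it guesses both the door and the top correctly.

**Claim 1.** *(Smooth realization)* Suppose every path of a maze meets at most $J$ locks, where $J\ge1$. Let $\Gamma=2bJ\log_2r$, and assume $K\ge r\Gamma^C$. Then the maze defines a loss $F$ and an oracle that satisfy Assumptions 1 and 2 and have the following properties.

1. The oracle returns $\nabla F(x)/p$ with probability $p$, and $0$ otherwise. Here $p\le\Gamma^C/B$ does not depend on keys or passwords.
2. $\nabla F(x)$ can be computed from $x$ and the shape by making one walk.
3. If that walk is futile, then $\|\nabla F(x)\|>\epsilon$.

The proof is in Appendix A.

### C. The Hard Federation

**Shape.** Fix integers $a\ge2$ and $u\ge1$. A *gate* places $P$ behind $u$ nested locks:

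$$\mathrm{Gate}(P,Q)=\mathrm{Lock}\big(\mathrm{Lock}(\cdots\mathrm{Lock}(P,\varnothing)\cdots,\varnothing),\,Q\big).$$

Let $W_0$ be a room, and chain $a$ gates to form

$$W_{k+1}=\mathrm{Gate}\big(W_k,\mathrm{Gate}(W_k,\cdots\mathrm{Gate}(W_k,\varnothing)\cdots)\big).$$

Every client's maze has shape $W_u$. It has $m=a^u$ rooms and at most $J=u(a+u)$ locks on any path.

**Passwords.** A *context* of a lock or room $X$ assigns keys to the locks whose $P$-part contains $X$. For each lock and each of its contexts, draw $r$ independent uniform spine passwords. This *table* is common to all clients, and a client's keys determine which entries it uses. Each client draws its room passwords independently and uniformly.

**Crowds.** For each room and each of its $r^{u^2}$ contexts, create a *crowd* of $M$ clients. That room is their *home*, and their keys agree with that context. All their other keys are independent and uniform. Thus $n=mr^{u^2}M$.

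**Arrival Order.** The order is recursive. Within a given context of Lock$(P,Q)$, the clients with home in $P$ come first. They form *blocks* $z=1,\dots,r$ according to their key at this lock. The clients with home in $Q$ follow.

**Twins.** Draw one more maze, with uniform keys $z^*$ and fresh room passwords. For each room, choose a uniform member of the crowd whose context agrees with $z^*$, and replace its maze by this one. These $m$ clients are the twins.

### D. Audit and Replay

The algorithm trains groups on their average loss. When that loss is nearly stationary, it tests individual gradients at decreasing scales. Define

$$R_\ell=2^\ell\epsilon/4,\qquad H=\min\{\ell:R_\ell\ge8\sqrt{L\Delta}\},\qquad \nu=C\ln(2nK),$$

$$\eta=\frac{\epsilon}{128(H+2)},\qquad \theta_\ell=4\eta(H+2-\ell).$$

**Operations.** Both operations act on a group $G$ at a point $x$. A member that misses the deadline is deleted from the group.

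*Mean* estimates the average gradient of the responding members to accuracy $\eta$.

*Test$(\ell)$* obtains from each member an estimate $\hat g_j$ of its own gradient, to accuracy $\kappa R_\ell$. It draws $\rho\in[R_\ell,2R_\ell]$ with density proportional to $e^{\nu\rho/R_\ell}$. Responders with $\|\hat g_j\|\le\rho$ are *inside*, and the others form the *outside* $O$.

If $O$ contains at most 98% of the group that began the test, it is one part. Otherwise it is split in two by a uniform hyperplane through the origin, conditioned on each side containing at least $|O|/500$ of its vectors $\hat g_j$. If that event has probability zero, the group stops.

**Algorithm 1: Group$(G)$.** Empty groups stop.

1. Set $n_0\leftarrow|G|$, $x\leftarrow0$ and $\ell\leftarrow H+1$.
2. Obtain $v$ by Mean. If now $|G|\le n_0/2$, start Group$(G)$ afresh and stop.
3. If $\|v\|>\theta_\ell$, set $x\leftarrow x-v/L$ and $\ell\leftarrow H+1$, and go to 2.
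4. Set $\ell\leftarrow\ell-1$ and run Test$(\ell)$. Start Group on each outside part, and replace $G$ by the inside.
5. If $\ell=0$, stop. If $|G|\le n_0/2$, start Group$(G)$ afresh and stop. Otherwise go to 2.

**Replay.** The server records the point, level, radius and hyperplane of every test. To obtain its model, a client follows this record from the start. At each test it estimates its own gradient afresh, to the same accuracy, and follows the part in which it falls. It outputs $x$ when it is inside at level $0$. Nobody waits for a replay.

**Deadlines.** Given $h_{\max}\ge1$ and $\delta$, the server starts $\lceil\log_2(2/\delta)\rceil$ independent runs of Group$([n])$ for each pace $h'\in\{1,2,4,\dots\}$ below $2h_{\max}$. Let $W$ be the total number of runs. Each client assigns its slots cyclically to the $W$ runs and their $W$ replays. A request for $q$ gradients at pace $h'$ expires after time $3Wqh'$.

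### E. Analysis

**Theorem 1.** *(Sequential clients)* Let $a\ge2$ and $u\ge1$ be integers. Put $m=a^u$ and $\Pi=au\log_2K$, and assume $K\ge\Pi^C$. There is a distribution over sequential federations satisfying Assumptions 1 and 2, with $n\le K^{Cu^2}$ clients including $m$ twins, such that the following holds. If each client has

$$N\le KB/\Pi^C$$

slots, then for every algorithm and every $k\le m$, the $k$-th twin succeeds with probability at most $1/4$.

Taking $a=2$ and $m\le\mathrm{poly}(K)$ gives $N=KB/\mathrm{polylog}(K)$ and $\log n=O(\log^3K)$. Taking a constant $u\ge C/\gamma$ gives polynomial $n$ and limits the speedup to $m^\gamma\,\mathrm{polylog}(K)$.

**Theorem 2.** *(Peers that meet)* Let Assumptions 1 and 2 hold. Fix a client $i$ and $\delta\le1/2$, and put $\Lambda=\ln(2nKh_{\max}/\delta)$. With probability at least $1-\delta$:

1. The replays of $i$ use at most $\Lambda^C(B+\sqrt K)$ queries, and any output is $\epsilon$-stationary for $F_i$.
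2. Suppose $m$ peers of $i$ are $h$-steady on $[0,T]$, where $1\le h\le h_{\max}$ and $T=\Lambda^Ch(K+KB/m+B)$. Then some replay produces an output using only records written by time $T$.

The overhead is polylogarithmic in $n$. The federations of Theorem 1 therefore become easy when the same clients are online together.

**Theorem 3.** *(A late client)* Let Assumptions 1 and 2 hold. Suppose there are $w$ waves, disjoint in time, each consisting of clients who share $N_0$ consecutive unit slots. A further client arrives afterwards, and some unknown wave contained $m$ of its twins. Put $\Lambda=\ln(2nKN_0)$.

1. If $N_0\ge\Lambda^C(K+KB/m+B)$, the late client can succeed with probability $3/4$ using $\Lambda^C\min\{w(B+\sqrt K),KB\}$ queries.
2. Let $w\ge32$, $n=wm+1$ and $K\ge\Lambda^C$. There is a distribution over such federations on which, under every algorithm, a late client with at most $B\min\{w,K\}/\Lambda^C$ queries succeeds with probability at most $1/4$.

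For $B\ge\sqrt K$, the two bounds agree up to logarithms. The theorems are proved in Appendices B–D.

## V. Conclusion

The coupling between staleness and graph estimation identified in [1] is an information-theoretic obstacle. In the worst case, no use of stored information compensates for collaborators that never meet. Our results concern worst-case arrival orders, and their logarithmic exponents are large. Random arrival orders remain open, as does the exact cost for a late client when $B<\sqrt K$.

## Appendix

### A. Proof of Claim 1

**Construction.** Fix smooth nondecreasing functions whose first two derivatives are bounded by absolute constants:

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$;
- $0\le\phi\le6$ and $\phi'=1$ on $[-2,2]$;
- $\psi_Z=0$ on $(-\infty,1]$, $\psi_Z'=1$ on $[2,2+2Z]$, and $\psi_Z\le2Z+2$.

The variable $x$ has one block of $b$ coordinates for each depth of the tree. If $y$ is the block at the depth of $v$, put

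$$\mu_v=-\frac1b\ln\sum_{i=1}^b e^{-b\,s_{v,i}y_i}.$$

Then $\min_i s_{v,i}y_i-1\le\mu_v\le\min_i s_{v,i}y_i$. The numbers $s_{v,i}\partial_i\mu_v$ form a probability vector, and $\|\nabla^2\mu_v\|\le b$.

A blank leaf has value $U=0$, and a leaf pointing to $v$ has value $U=\phi(\mu_v)$. An internal node has value

$$U_v=(1-\alpha)U_{\rm left}+\alpha d_v+\beta U_{\rm right}+\psi_{Z_v}(\mu_v),\tag{2}$$

$$\alpha=\chi\Big(\frac{\mu_v-2}{Z_v}\Big),\qquad\beta=\chi\Big(\frac{\mu_v-2}{Z_v}-1\Big).$$

Let $D_j=(6+3j)2^j$. A search-tree node with $2^j$ gaps below it has $Z_v=2^j$ and $d_v=D_{j-1}$. Tops and doors have $Z_v=r$ and $d_v=D_{\log_2r}$. Finally, set

$$f(x)=-U_{\rm root}(x)+\frac1{2b}\sum_i\sqrt{1+x_i^2}.$$

**Bounds.** Since $\beta>0$ implies $\alpha=1$,

$$0\le U_v\le\max\{\sup U_{\rm left},\,d_v+\sup U_{\rm right}\}+2Z_v+2.$$

By induction, a search subtree with $2^j$ gaps has value at most $D_j$. Hence $U_{\rm left}\le d_v$ at every node other than a door. A path contains at most $2J+1$ tops and doors. Therefore $U_{\rm root}=O(\Gamma r)$, and $U_{\rm left},U_{\rm right},d_v=O(\Gamma Z_v)$ at every node.

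At any point, at most one child contributes to (2) or its derivatives, and its weight lies in $[0,1]$. The depth is $O(\Gamma)$. Each node adds $O(\Gamma)$ to the gradient norm, so all gradients are $O(\Gamma^2)$. Each node adds $O(\Gamma b+\Gamma^2)$ to the Hessian norm. Thus $f$ is $L_0$-smooth with $L_0=O(\Gamma^3)$, and $f(0)-\inf f=O(\Gamma r)$.

**One Walk Suffices.** At $v$, guess the sign vector of its block. If the guess is wrong, then $\mu_v\le0$, so $U_v=U_{\rm left}$ near $x$, and we move left. If it is correct, we can compute $\mu_v$. We move left when $\mu_v\le2+Z_v$ and right otherwise. The other child does not contribute. The answer at the leaf supplies the last term, so the walk determines $\nabla f(x)$.

**Futile Walks.** Suppose this walk is futile. First assume that some node on it has $\mu_v\in[2,2+2Z_v]$, and take the first such $v$. Then $U_v$ enters $U_{\rm root}$ with weight one.

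If $\alpha'\ne0$ at $v$, then $U_{\rm left}\le d_v$. For a door, this holds because its guess is correct, so the guess at the top below it is wrong. All contributions to the derivative in $\mu_v$ are therefore nonnegative, including that of a leaf pointing to $v$, and $\psi_{Z_v}'=1$. On the block of $v$, we get $\nabla U_{\rm root}=\lambda\nabla\mu_v$ with $\lambda\ge1$.

If there is no such node, the leaf has weight one and points to a node $v$ with $\mu_v<2$. The same identity then holds with $\lambda\ge\phi'(\mu_v)\ge0$.

Whenever $\lambda\ge1$, the derivative of $f$ along $s_v$ is at most $-1/2$, so $\|\nabla f\|\ge1/(2\sqrt b)$. Otherwise $\mu_v<-2$, so some $s_{v,i}y_i<-1$, and $s_{v,i}\partial_if\le-1/(2\sqrt2\,b)$. In all cases, $\|\nabla f\|\ge1/(3b)$.

**Scaling.** Let $A=4b\epsilon$ and $F(x)=(A^2L_0/L)\,f(Lx/(AL_0))$. This function is $L$-smooth, and its initial gap is $O(\Gamma^6r\epsilon^2/L)\le\Delta$. A futile walk gives $\|\nabla F\|\ge4\epsilon/3$. Everywhere, $\|\nabla F\|\le G_0:=C\Gamma^3\epsilon$. Taking $p=\min\{1,G_0^2/\sigma^2\}$ gives variance at most $G_0^2(1-p)/p\le\sigma^2$. ∎

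### B. Proof of Theorem 1

Use the federation of Sec. IV-C with $b=\lceil C_1u^2\log_2K\rceil$, where $C_1$ is a large constant. Let $r$ be the largest power of two allowed by Claim 1, so that $K/\Pi^{O(1)}\le r\le K$. Set

$$V=\Big\lfloor\frac r{20a(J+1)}\Big\rfloor,\qquad q=V(J+1),\qquad M=10^4m^4(q+1)^u.$$

Then $n\le K^{O(u^2)}$, with an implied constant independent of $C_1$.

**Step 1: From queries to walks.** We simulate the algorithm by tossing the oracle's coin and making a walk only when the coin succeeds. Each output is treated as one additional walk.

For large $C$, we have $Np\le V/4$ and $n(e/4)^V\le1/100$. By the Chernoff bound, limiting every client to $V$ walks changes the execution with probability at most $1/100$. We give the server all answers in these walks.

**Step 2: Removing lucky guesses.** For a given client, a lock is *open* if its $P$-part contains the client's home. It is *closed* if its $Q$-part contains the home, or if it lies in the $P$-part of such a lock. Every other lock lies in the $Q$-part of an open lock.

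For each lock and context, declare spine password $t$ *released* when block $t$ ends. By the arrival order, all passwords of a client's closed locks are released before it arrives. At an open lock with key $z$, exactly the passwords $t<z$ are released.

In the *ideal game*, we answer "wrong" to two kinds of guesses:

- guesses at unreleased spine passwords of locks;
- guesses at home-room passwords that the client has not yet received from a gap.

At an open lock with key $z$, a walk can then reach only gaps $t\le z$, and it cannot pass the top. Gap $z$ reveals the door password. Thus no unreleased password is handed out, and no client enters a room later than its home.

Consequently, each password for which we force the answer "wrong" is uniform and independent of the history at that moment. There are at most $K^{O(u^2)}$ guesses, each correct with probability $2^{-b}$. For large $C_1$, the real and ideal games differ with probability at most $1/100$. We work in the ideal game from now on.

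**Step 3: Hits.** Guessing the encoding of $z$ at a closed door, or reaching gap $z$ of a closed lock, *probes* whether its key is $z$. A positive answer is a *hit*. We ignore further probes of a key that the client has already hit. A client makes at most $q$ probes.

A client without hits makes only futile walks. Indeed, it never matches a closed door or an open top, so it follows the path toward its home until it enters a search tree. It obtains home-room passwords in order, at most one per walk. Since $V<r$, it never reaches the blank leaf of that room.

Every earlier room lies behind the $u$ closed locks of some gate. Before its $u$-th hit, a client therefore visits no room other than its home.

Condition on the algorithm's randomness, the oracle coins, the table, and every client's home-room passwords. The twins have different homes, so these variables are independent of $z^*$ and of the twins' positions.

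Given the preceding history, a client's session up to its $u$-th hit, or to its end if there is none, is now determined by the string $\omega$ of probe outcomes. Such a string is determined by the positions of its hits. There are thus at most $(q+1)^u$ possible strings.

Call a client *ordinary* if it has not been replaced by a twin. Each probe of an ordinary client hits with conditional probability at most $1/(r-q)$. Hence, for $1\le t\le u$,

$$\Pr[\text{at least }t\text{ hits}\mid\text{history}]\le\Big(\frac q{r-q}\Big)^t\le(19a)^{-t}.\tag{3}$$

**Step 4: Hiding in a crowd.** For client $j$, let $\pi_j$ be the law of its string $\omega_j$, given the preceding history, when it is ordinary. Let $\omega_j^*$ be the string that the keys $z^*$ would produce.

Modify each twin so that its session is an ordinary session conditioned on $\omega_j=\omega_j^*$. This changes nothing until some twin makes its $u$-th hit.

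**Lemma 1.** *(Indistinguishability)* In the modified game, planting only the first $k$ twins changes the joint law of $z^*$ and the history by at most $k/(200m^2)$ in total variation, compared with planting none.

*Proof.* Remove the twins one at a time, starting with the earliest. At each removal, both games have only ordinary clients before the affected crowd. After that crowd, they follow the same rule given $z^*$ and the history. It suffices to compare them through the end of this crowd.

The twin's position is uniform, so the likelihood ratio is $M^{-1}\sum_jY_j$, where

$$Y_j=\frac{\mathbf 1\{\omega_j=\omega_j^*\}}{\pi_j(\omega_j^*)}.$$

In the game without this twin, the $Y_j-1$ are martingale differences given $z^*$. Moreover, given the crowd's context, the remaining keys in $z^*$ are uniform and independent of the history. Thus $\omega_j^*$ has conditional law $\pi_j$, and

$$\mathbb EY_j^2=\mathbb E\frac1{\pi_j(\omega_j^*)}\le(q+1)^u.$$

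One removal therefore costs at most $\frac12\sqrt{(q+1)^u/M}=1/(200m^2)$. ∎

**Step 5: Conclusion.** Whether twin $k$ makes at least $t\le u$ hits is determined by $z^*$, its position, and the history before its session. The joint law of these variables is unchanged if only the first $k-1$ twins are planted. If none is planted, the event obeys (3). By Lemma 1, its probability is at most $(19a)^{-t}+1/(200m)$.

Since $m=a^u$, the probability that any twin makes $u$ hits is at most $1/19+1/200$. The probability that twin $k$ makes a hit in the modified game is at most $1/38+1/200$. Adding the errors of Steps 1 and 2 gives less than $1/4$.

Outside these events, the output walk of twin $k$ is futile. By Claim 1, that twin fails. ∎

### C. Proof of Theorem 2

**Estimation.** Take $k_0$ independent unbiased estimates, each with mean squared error at most $s^2$. Select the one with the smallest ball around it that contains a majority. By Markov's and Hoeffding's inequalities, a majority lies within $2s$ of the truth with probability at least $1-e^{-k_0/8}$. The selected estimate is then within $6s$.

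Mean applies this rule to batch averages pooled over the responders. It needs $O(k_0(1+BH^2/n_0))$ queries per member, because $v$ is used only when more than $n_0/2$ members respond. The responders are determined by the past and the fixed slots, so they do not depend on the new noise. Test$(\ell)$ needs $O(k_0(1+B\kappa^{-2}4^{-\ell}))$ queries per member.

Fix a run and follow the replay of $i$. Its samples are fresh, so we may regard them as drawn when each test occurs. We stop the analysis at the first inaccurate estimate on this path.

Each new call of Group has initial size at most $1-1/500$ times that of its parent. The path therefore contains at most $E=1+500\ln n$ calls.

**Lemma 2.** *(Work per call)* A call performs $O(2^\ell H)$ tests at level $\ell$ and $O(H^2K)$ Mean operations.

*Proof.* Let $\Phi=\sum_{j\in G}(F_j(x)-\inf F_j)$. Initially $\Phi\le n_0\Delta$, and removing a member subtracts a nonnegative term.

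A step has $\|v\|>4\eta$ and estimation error at most $\eta$. By smoothness, it lowers the average loss by at least $\|v\|^2/(4L)$. It thus lowers $\Phi$ by at least $2n_0\eta^2/L$, so there are $O(H^2K)$ steps.

Let $x_j$ be the point at which member $j$ is removed. Since $\|\nabla F_j\|^2\le2L(F_j-\inf F_j)$ and $\Phi$ never increases,

$$\sum_{j\text{ removed}}\|\nabla F_j(x_j)\|^2+\sum_{j\in G}\|\nabla F_j(x)\|^2\le2Ln_0\Delta.\tag{4}$$

Call a step taken with $\ell\le H$ an *interruption* at level $\ell$. Let $\bar g^-$ and $\bar g$ be the true average gradients at the last two Mean operations, and let $D$ be the members lost between them. The thresholds give $\|\bar g^-\|\le\epsilon/32$ and $\|\bar g-\bar g^-\|\ge2\eta$. Since $|G|(\bar g-\bar g^-)=\sum_{j\in D}(\bar g^--\nabla F_j(x))$,

$$\eta n_0\le\sum_{j\in D}\big(\epsilon/32+\|\nabla F_j(x)\|\big).\tag{5}$$

The sets $D$ of different interruptions are disjoint. For $\ell<H$, their members were inside at level $\ell+1$, so their gradients have norm at most $5R_\ell$. Summing (5) shows that there are at most $6R_\ell/\eta$ interruptions at level $\ell$. For $\ell=H$, the same bound follows from (4), (5) and Cauchy–Schwarz.

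After a test at level $\ell$, the next such test requires an interruption at a level at most $\ell$. Hence there are at most $1+12R_\ell/\eta=O(2^\ell H)$ of them. Finally, $2^H=O(\sqrt K)$, and every Mean but the last is followed by a step or a test. ∎

**Lemma 3.** *(Balanced hyperplanes)* Whenever a test requires a hyperplane, its conditioning event has probability at least $1/250$.

*Proof.* At level $H$, (4) gives $|O|\le n_0/8<|G|/4$, so no hyperplane is required.

Below level $H$, write $R=R_\ell$. The group's gradients have norm at most $5R$, and their average has norm at most $R/8$. If $O$ contains over 98% of the group, its vectors $\hat g_j$ have norms in $(R,6R]$. Their average has norm at most $(R/8+R/10)/0.98+\kappa R\le R/4$.

Give $j\in O$ a weight proportional to $\|\hat g_j\|$. Each weight is at most $6/|O|$, and the weighted average cosine over ordered pairs is at most $1/16$. An angle is at least one minus its cosine, so the unweighted average angle is at least $15/576$.

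A uniform hyperplane separates two vectors with probability equal to their angle divided by $\pi$. It therefore separates at least a $1/125$ fraction of ordered pairs in expectation. The fraction $X\le1/2$ on the smaller side satisfies $\mathbb EX\ge1/250$, and so $\Pr[X\ge1/500]\ge1/250$. ∎

**Lemma 4.** *(Peers stay together)* A fixed peer $j$ is separated from the replay of $i$ by a test with probability at most $1/16$.

*Proof.* Condition on the past and on the estimates in a test where they are still together. Write $R=R_\ell$ and $y=\|\hat g_i\|$. Let $o$ be the conditional probability that $i$ is outside. By (1),

$$\|\hat g_j-\hat g_i\|\le\kappa(7R+y).$$

The radius can separate them only if $y\le3R$. It must then fall in an interval of length at most $10\kappa R$ with endpoint $y$. On $[R,2R]$, the density of $\rho$ at $t$ equals

$$\frac\nu R\Big(\Pr[\rho<t]+\frac1{e^\nu-1}\Big).$$

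This density changes by a factor of at most $e^{10\kappa\nu}\le2$ over a distance $10\kappa R$. Compare it with its value at the point of $[R,2R]$ nearest to $y$. The radius thus separates them with probability at most $20\kappa\nu(o+2e^{-\nu})$.

If both are outside, then $\|\hat g_j-\hat g_i\|\le8\kappa y$. A uniform hyperplane separates them with probability at most $4\kappa$. By Lemma 3, this case contributes at most $1000\kappa o$.

Each time $i$ is outside, it leaves its current call. The sum of the probabilities $o$ therefore has expectation at most $E$. By Lemma 2, the path contains at most $e^\nu$ tests. The total probability is $O(\kappa\nu E)$, which is at most $1/16$ when the constant in (1) is small enough. ∎

**Completing the Proof.** By Lemma 2, a path involves $\mathrm{poly}(n,K)$ estimates up to its first inaccurate one. With $k_0=C\Lambda$, all estimates on all $W$ paths of $i$ are accurate with probability at least $1-\delta/2$.

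On that event, the tests on one path cost

$$O\Big(Ek_0H\sum_{\ell=0}^H2^\ell\big(1+B\kappa^{-2}4^{-\ell}\big)\Big)=O\big(Ek_0H(\sqrt K+B\kappa^{-2})\big)$$

queries per client. An output has gradient norm at most $(2+\kappa)R_0<\epsilon$. This proves part 1.

For part 2, take a run with $h\le h'<2h$. By Lemma 4 and Markov's inequality, the probability that tests separate more than half of the $m$ steady peers from $i$ is at most $1/8$. The runs are independent, so with probability at least $1-\delta/2$ some run of this pace avoids that event.

Consider that run, with all estimates accurate. As long as the unseparated peers remain, every call has $n_0\ge m/2$. The sum of the deadlines through the current operation is then at most

$$O\Big(Wh'Ek_0\big[H^2K(1+BH^2/m)+H(\sqrt K+B\kappa^{-2})\big]\Big)\le T.$$

Steadiness ensures that these peers meet the current deadline. By induction, they remain throughout. The path is finite and never enters an empty group, so it ends by time $T$ with $i$ inside at level $0$. ∎

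### D. Proof of Theorem 3

**Upper Bound.** Run the algorithm separately in each wave, with $h_{\max}=1$ and $\delta=1/(4w)$. The late client replays every record, and Theorem 2 gives the first bound. Training alone, as in Sec. III-C, gives the second.

**Lower Bound.** Use the shape Lock$(\varnothing,\text{room})$ with $b=\lceil C_1\Lambda\rceil$. Take the largest $r$ allowed by Claim 1, so that $r\ge K/\Lambda^{O(1)}$. Put $w'=\min\{w,r\}\ge32$.

Draw one set of uniform spine and room passwords. The $m$ clients of wave $z\le w'$ use it with key $z$, and any further waves have zero losses. The late client uses it with a uniform key in $[w']$.

Release spine password $t<w'$ when wave $t$ ends, and release the rest when wave $w'$ ends. Pass to the ideal game as in Step 2 of Appendix B, with the room as the late client's home. For large $C_1$, this costs probability at most $1/100$. No wave client enters the room, and the history before the late client is independent of its key.

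Suppose the late client makes at most $w'/(320p)$ queries. By Markov's inequality, at most $w'/32$ oracle coins succeed, except with probability $1/10$. Including its output, it then makes at most $w'/16$ walks and $w'/8$ probes.

Until its first hit, the probed values follow a sequence independent of its key. It therefore hits with probability at most $1/8$. Without a hit, all its walks are futile, since it makes fewer than $r$ of them.

Its success probability is thus at most $1/100+1/10+1/8<1/4$. Finally, $w'/(320p)\ge B\min\{w,K\}/\Lambda^C$. ∎
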